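# A convex approximation for two-stage mixed-integer recourse models with a sharp error bound logarithmic in the determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage mixed-integer recourse models with complete recourse, a fixed integer recourse matrix, fixed costs, and a random right-hand side. The constants in the known total variation error bounds for this class involve the determinants of the basis matrices, and they can be exponential in the number $m$ of rows. We construct a convex approximation whose error bound contains only the square root of the logarithm of the largest determinant. The bound applies once the total variations are below an inverse polynomial in the number and the norms of the columns. For models with $O(m)$ columns of bounded norm and bounded unit recourse costs, independent uniform noise of width $\sigma\ge \mathrm{poly}(m)$ gives error $O(m/\sqrt{\log\sigma})$. In the worst case no convex function does better, throughout a range of $\sigma$ from polynomial to exponential in $m$. In the same range the shifted LP-relaxation can have error of order $m$. We also show that some polynomial growth of $\sigma$ is necessary.

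**Key words.** stochastic programming, mixed-integer recourse, convex approximation, geometry of numbers, entropy

**AMS subject classifications.** 90C15, 90C11

## 1. Introduction

This paper concerns the two-stage problem
$$\min\{cx+Q(z): Ax=b,\ z=Tx,\ x\in\mathbb R^{n_1}_+\},$$
whose recourse function and second-stage value function are
$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{qy: Wy=s,\ y\in\mathcal Y\},\qquad z,s\in\mathbb R^m. \tag{1.1}$$
Here $\mathcal Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$, $n:=n_2+n_3$, and $W\in\mathbb Z^{m\times n}$. Only $\omega$ is random, and it has a density $f$.

Integrality usually makes $Q$ nonconvex. If a convex function lies within $\varepsilon$ of $Q$ in the supremum norm, then solving the model with that function gives a $2\varepsilon$-optimal first-stage decision. Such approximations were developed for simple integer recourse in [5] and for totally unimodular recourse in, among others, [10]. The general case is due to Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [9, Theorem 5.1]. For their shifted LP-relaxation $Q^{\rm sLP}$ they prove
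$$\|Q-Q^{\rm sLP}\|_\infty\le C\,\Theta, \tag{1.2}$$
where $\Theta$ is the sum of the expected total variations of the conditional densities of $\omega$.

Later work provides approximations better suited to computation [15], higher-order bounds for simple integer recourse [16], and the dependence of $C$ on $q$ [13]. Kryeziu [6] bounds the error of a given approximation through properties of its residual. The constants in [9] and [13] contain a sum of determinants of basis matrices. These determinants can be exponential in $m$ even if $W$ is sparse with small entries, and (1.2) is then informative only for exponentially dispersed $\omega$. The discussion in [9] asks for sharper bounds for large models.

We construct convex approximations $\hat Q_r$, indexed by an integer $r$. One choice of $r$ gives a bound of the form (1.2). Another gives
$$\|Q-\hat Q_r\|_\infty\le 30\,\gamma\sqrt{\frac{\ln (2D)}{\ln(1/\Theta)}}+340\,L\,\Theta^{1/5}\qquad\text{if }\Theta\le(\kappa n)^{-20}. \tag{1.3}$$
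In this bound $D$ is the largest absolute determinant of a basis, $\kappa$ is the largest $\ell_1$-norm of a column, and $L$ and $\gamma$ measure the cost of small changes of the right-hand side. The number of bases does not appear, and no structure is imposed on $W$.

Suppose that $\kappa$, $L$, and $n/m$ are bounded and that $\omega$ is uniform on $[0,\sigma]^m$. Once $\sigma$ exceeds a polynomial in $m$, (1.3) gives error $O(m/\sqrt{\ln\sigma})$. Three lower bounds accompany this result.

- For even integers $\sigma$ between that polynomial and $e^{m/20}$, the order $m/\sqrt{\ln\sigma}$ is optimal in the worst case among all convex functions.
- In the same range, the shifted LP-relaxation can have error of order $m$. Hence no sharper analysis of that approximation yields (1.3).
- If $\sigma$ is below a small multiple of $\sqrt m$, there are models for which every convex function has error of order $m$.

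The proof in [9] divides the right-hand sides into cones and estimates each cone separately. We start instead from optimal solutions for a mixture of right-hand sides, and we move these solutions to the mean of the mixture. The move loses little entropy modulo one well-chosen basis, and a transportation inequality converts this loss into cost. Working modulo a basis and repairing solutions through the basic variables are ideas of Gomory [4], on which [9] also builds. Convexification by uniform smoothing is known for simple integer recourse [5, 14].

Section 2 collects the geometric and probabilistic tools. Section 3 defines the approximation and compares it with a local average of $v$. Section 4 bounds the effect of averaging. Section 5 contains the error bound and the lower bounds, and section 6 is a discussion.

The standing assumptions are those of [9].

(A1) For every $s\in\mathbb R^m$, some $y\in\mathcal Y$ satisfies $Wy=s$.

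(A2) Some $\lambda\in\mathbb R^m$ satisfies $\lambda W\le q$.

(A3) $\mathbb E\|\omega\|_2<\infty$.

## 2. Lattices and entropy in mixed-integer linear programming

We first introduce the parameters in (1.3). We then prove two geometric lemmas and record some facts on equidistribution modulo a basis.

### 2.1. Parameters of the value function

Under (A1) and (A2) we have $n\ge m+1$, the minimum in (1.1) is attained, $v(0)=0$, and $v$ is subadditive. Let $v_{LP}$ be the value function of the LP-relaxation.

By the proximity theorem of Cook et al. [3], $v-v_{LP}$ is bounded, and on a bounded set of right-hand sides finitely many values of the integer variables suffice for optimality. Take the first optimal one in a fixed order, and then the first optimal basic solution for the continuous variables. This gives a bounded Borel selection of optimal solutions on any bounded set.

**Definition 2.1.** Let $W_j$ be the $j$th column of $W$, let $W_J$ be the submatrix with column set $J$, and let $e_i$ be the $i$th unit vector. Put
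$$\kappa:=\max_j\|W_j\|_1,\qquad D:=\max_{|J|=m}|\det W_J|,\qquad L:=\sup_{i,\ t\in\mathbb R}\frac{|v(te_i)|}{1+|t|},$$
$$\gamma_j:=\sup_{|t|\le1}|v(tW_j)|,\qquad \gamma:=\max_{|J|=m}\Big(\sum_{j\in J}\gamma_j^2\Big)^{1/2}.$$

All these numbers are finite. For example, if every row has continuous surplus and shortage variables, then $L$ is at most their largest cost. Subadditivity gives
$$|v(s+te_i)-v(s)|\le L(1+|t|). \tag{2.1}$$
A column has at most $\kappa$ nonzero entries, so $\gamma_j\le 2L\kappa$. With Hadamard's inequality we obtain
$$\gamma\le 2L\kappa\sqrt m,\qquad D\le\kappa^m. \tag{2.2}$$

### 2.2. Short lattice vectors and recentering

The determinant enters (1.3) only through the following lemma.

**Lemma 2.2.** *Let $\mathcal L\subset\mathbb Z^d$ be a lattice of index at most $D$, and let $M>1$. The span $V$ of $\{u\in\mathcal L:\|u\|_\infty\le M\}$ has codimension at most $\ln D/\ln M$.*

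*Proof.* By Minkowski's second theorem [2], the product of the successive minima of $\mathcal L$ in the maximum norm is at most the index of $\mathcal L$. Each minimum is at least $1$, and $\operatorname{codim}V$ of them exceed $M$. ∎

Let $H$ denote Shannon entropy with natural logarithms. The geometric distribution maximizes entropy on $\mathbb Z_+$ for a given mean, and $\ln(1+t)\le\sqrt t$. Hence a $\mathbb Z_+$-valued variable $\ell$ with mean at most $\mu$ satisfies
$$H(\ell)\le\ln(1+\mu)+\mu\ln(1+1/\mu)\le2\sqrt\mu. \tag{2.3}$$

The next lemma moves the components of a mixture into their Minkowski average. The move does not increase expected cost, and its projection has small entropy.

**Lemma 2.3.** *Let $\zeta\in\mathbb R^n$ and $C$ be random variables with finitely many values. Let $\Pi_a$ be the convex hull of the support of $\zeta$ given $C=a$, and put $\Pi:=\sum_a\mathbb P\{C=a\}\Pi_a$. Let $\bar q$ be a row vector and $\phi$ a linear map of rank $\nu$ on $\mathbb R^n$. Then there is a function $x$ of $(\zeta,C)$ such that*

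(i) *$x\in\frac12\mathbb E\zeta+\frac12\Pi\subset\Pi$,*

(ii) *$\bar qx\le\bar q\,\mathbb E\zeta$,*

(iii) *$H(\phi(x-\zeta)\mid C)\le5\nu$.*

*Proof.* Note that $\mathbb E\zeta\in\Pi$. If $\nu=0$, take $x=\mathbb E\zeta$. Assume that $\nu\ge1$.

We first control the cost. Let $\zeta^a$ minimize $\bar q$ over $\Pi_a$, and put
$$x^0:=\mathbb E\zeta^C\in\Pi,\qquad g:=\bar q(\zeta-\zeta^C)\ge0,\qquad \ell:=\lfloor g/\mathbb Eg\rfloor,$$
with $\ell:=0$ if $\mathbb Eg=0$. Then $\mathbb E\ell\le1$, so $H(\ell)\le2$. Define $\Pi^+_a$ and $\Pi^+$ as in the statement, using the finer label $C^+:=(C,\ell)$, and let $p_a:=\mathbb P\{C^+=a\}$. By convexity, $\Pi^+\subset\Pi$.

Since $g\le(\ell+1)\mathbb Eg$, each $x^1\in\Pi^+$ satisfies $\bar qx^1\le\bar qx^0+2\mathbb Eg$. Moreover, $\bar q\,\mathbb E\zeta=\bar qx^0+\mathbb Eg$. Thus every point
$$x=\tfrac12\mathbb E\zeta+\tfrac14x^0+\tfrac14x^1,\qquad x^1\in\Pi^+,$$
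satisfies (i) and (ii). It remains to choose $x^1$.

Put $K_a:=\phi\Pi_a^+$ and $K:=\phi\Pi^+=\sum_ap_aK_a$, and let $d\le\nu$ be the dimension of $K$. If $d=0$, then $\phi\zeta$ is a function of $C^+$, and a constant $x^1$ will do. Otherwise we use $d$-dimensional volume, noting that each $K_a$ lies in a translate of the affine hull of $K$.

We need a large symmetric subset of $K$, which a classical averaging argument provides [12]. By Fubini's theorem,
$$\int_K\operatorname{vol}\big(K\cap(2u-K)\big)\,du=2^{-d}(\operatorname{vol}K)^2.$$
So for some $u\in K$, the symmetric body $K':=(K-u)\cap(u-K)$ has volume at least $2^{-d}\operatorname{vol}K$.

Let $P_a\subset K_a$ be a maximal set for which the bodies $w+K'/8$, $w\in P_a$, are disjoint. Then
$$K_a\subset P_a+K'/4,\qquad |P_a|\le16^d\,\frac{\operatorname{vol}(K_a+K/8)}{\operatorname{vol}K}.$$
By the Brunn–Minkowski inequality [11], $\ln\operatorname{vol}$ is concave under Minkowski averages. Since $\sum_ap_a(K_a+K/8)=9K/8$, we get $\sum_ap_a\ln|P_a|\le d\ln18$.

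For each outcome, choose $w\in P_{C^+}$ with $4(\phi\zeta-w)\in K'$. Then choose $x^1\in\Pi^+$ with $\phi x^1=u+4(\phi\zeta-w)$. Now $\phi(x-\zeta)$ equals a constant minus $w$, and
$$H(w\mid C)\le H(\ell)+H(w\mid C^+)\le2+\nu\ln18\le5\nu.\qquad∎$$

### 2.3. Equidistribution modulo a basis

Fix a nonsingular $m\times m$ submatrix $B$ of $W$. For a random vector $X\in\mathbb R^m$, let $\xi(X)\in[0,1)^m$ be the componentwise fractional part of $B^{-1}X$. Let $R(X)$ be the relative entropy of the law of $\xi(X)$ with respect to the uniform law. For a finite-valued $C$, let $R(X\mid C)$ be the average of this quantity over the conditional laws given $C$.

**Lemma 2.4.** *Let $C$ and $C'$ be finite-valued, and let $X'$ be independent of $X$.*

(i) *$R(X+X')\le R(X)\le R(X\mid C)$.*

(ii) *$R(X\mid C,C')\le R(X\mid C)+H(C'\mid C)$.*

(iii) *If $X$ is uniform on a translate of $[0,r)^m$, then $R(X)\le\kappa m/r$. If moreover $r$ is an integer multiple of $\det B$, then $r\mathbb Z^m\subset B\mathbb Z^m$ and $R(X)=0$.*

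*Proof.* Relative entropy is convex, and $R$ is invariant under translation. This gives (i). For (ii), observe that conditioning on an event of probability $p$ multiplies a density by at most $1/p$.

In (iii), the density of $\xi(X)$ equals $|\det B|\,r^{-m}$ times the number of points that a coset of $B\mathbb Z^m$ has in the cube. The translates of $B[0,1)^m$ by these points are disjoint. They lie in a box with sides $r+r_i$, where $r_i$ is the $\ell_1$-norm of row $i$ of $B$. So the density is at most $\prod_i(1+r_i/r)\le e^{\kappa m/r}$.

If $\det B$ divides $r$, then $rB^{-1}$ is an integer matrix. As $X$ is uniform modulo $r\mathbb Z^m\subset B\mathbb Z^m$, it is uniform modulo $B\mathbb Z^m$. ∎

**Lemma 2.5.** *If $R(X)\le\delta$ and $R(X')\le\delta$, then the laws of $X$ and $X'$ have a coupling with*
$$\sum_{j=1}^m\mathbb P\{\xi_j(X)\ne\xi_j(X')\}^2\le2\delta.$$

*Proof.* Marton's inequality [8], in the form of [1, Theorem 8.2], states that a law with relative entropy at most $\delta$ with respect to a product law can be coupled to it so that $\sum_j\mathbb P\{\xi_j\ne\xi_j'\}^2\le\delta/2$. Couple $\xi(X)$ and $\xi(X')$ in this way to a common uniform vector, and apply the triangle inequality. Then draw $X$ and $X'$ from their conditional laws. ∎

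## 3. The convex approximation

Our approximation averages $v$ over a cube and then takes the convex envelope. The main work is to show that this envelope lies almost above the average of $v$ over a smaller cube.

### 3.1. The approximating value function

Let $U$ be uniform on $[-\frac12,\frac12)^m$, and put $v_t(s):=\mathbb E[v(s+tU)]$ for $t>0$.

**Definition 3.1.** For a positive integer $r$, let $\tau:=80\kappa n^2r$. Define
$$\hat v_r(s):=\inf\{\mathbb E[v_\tau(Z)]: Z\text{ finite-valued},\ \mathbb EZ=s\},\qquad \hat Q_r(z):=\mathbb E[\hat v_r(\omega-z)].$$

Thus $\hat v_r$ is the convex envelope of $v_\tau$. Jensen's inequality gives $v_{LP}\le\hat v_r\le v_\tau$, so $\hat v_r$ and $\hat Q_r$ are finite and convex.

**Definition 3.2.** A pair $(r,\delta)$, with $r$ a positive integer, is *admissible* in either of the following cases.

(a) For some $M\ge2$ with $r\ge2nM$,
$$\delta=\frac{5\ln D}{\ln M}+\frac{\kappa m}{r}+2n\sqrt{\frac{8nM}{r}}.$$

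(b) The determinant of every nonsingular $m\times m$ submatrix of $W$ divides $r$, and $\delta=0$.

### 3.2. A lower bound on the approximating value function

In this subsection we fix an admissible pair, a point $s$, and a finite-valued $Z$ with mean $s$ that is independent of $U$. Let $S:=Z+\tau U$. Let $Y$ be the optimal solution for $v(S)$ given by a bounded Borel selection, and put $\bar y:=\mathbb EY$. Then
$$W\bar y=s,\qquad q\bar y=\mathbb E[v_\tau(Z)]. \tag{3.1}$$

We begin by finding a basis whose variables are large on average. It is chosen by the familiar maximum-volume rule.

**Lemma 3.3.** *There is a nonsingular $B=W_J$ such that the rows $a^j$, $j\in J$, of $B^{-1}$ satisfy*
$$\bar y_j\ge20\kappa nr\|a^j\|_\infty\ge20nr.$$

*Proof.* Let $a\neq0$ be a row vector, and choose $i$ with $|a_i|=\|a\|_\infty$. Conditioning on everything except $U_i$ gives
$$\sum_{l=1}^n|aW_l|\,\bar y_l\ge\mathbb E|aS|\ge\tau\|a\|_\infty/4. \tag{3.2}$$
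Hence the columns with $\bar y_l>0$ span $\mathbb R^m$. Choose $J$ with $|J|=m$ to maximize $|\det W_J|\prod_{j\in J}\bar y_j$. This maximum is positive.

Replacing column $j$ by column $l$ multiplies the absolute determinant by $|a^jW_l|$. Therefore $|a^jW_l|\bar y_l\le\bar y_j$ for all $l$, and (3.2) gives $n\bar y_j\ge\tau\|a^j\|_\infty/4$. Finally, $1=a^jW_j\le\kappa\|a^j\|_\infty$. ∎

From now on, $\xi$ and $R$ refer to this basis. Put $\lambda:=q_JB^{-1}$ and $\bar q:=q-\lambda W$, so that $\bar q_j=0$ for $j\in J$. The basis need not be dual feasible.

The values of $S$ may be arbitrarily far from $s$. We now replace $Y$ by a solution whose right-hand side stays near $s$ and is still almost equidistributed modulo $B$.

**Lemma 3.4.** *There is a bounded random vector $Y'\in\mathcal Y$ such that*

(i) *$Y'_j\ge\bar y_j/4$ for $j\in J$,*

(ii) *$\|WY'-s\|_1\le\frac72\kappa nr$,*

(iii) *$\mathbb E[\bar qY']\le\bar q\bar y$,*

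(iv) *$R(WY')\le\delta$.*

*Proof.* Since $\tau/r$ is an integer, we can write $S=C+rU'$, where $C$ is finite-valued with mean $s$ and $U'$ is a copy of $U$ independent of $C$.

We use randomized rounding. Let $\langle t\rangle:=\lfloor t+\upsilon\rfloor$, with a fresh independent $\upsilon$, uniform on $[0,1)$, for each scalar that is rounded. Given $t$, the error $\langle t\rangle-t$ has mean zero and absolute value less than $1$.

*Case (a).* Let $F:=\{j:\bar y_j\ge8nM\}$. By Lemma 3.3, $J\subset F$. Regard $\mathbb R^F$ as a subspace of $\mathbb R^n$, and put
$$\mathcal L:=\{u\in\mathbb Z^F:Wu\in B\mathbb Z^m\}.$$
This lattice is the kernel of a homomorphism into $\mathbb Z^m/B\mathbb Z^m$, so its index in $\mathbb Z^F$ is at most $D$. By Lemma 2.2, there are linearly independent $u^1,\dots,u^d\in\mathcal L$ with $\|u^i\|_\infty\le M$ whose span $V$ has codimension $\nu\le\ln D/\ln M$ in $\mathbb R^F$. Let $\phi$ be the orthogonal projection onto $\mathbb R^F\cap V^\perp$.

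Write $Y=\rho+\zeta$, where
$$\zeta_j:=\lfloor Y_j\rfloor\quad(j\in F),\qquad \zeta_j:=r\lfloor Y_j/r\rfloor\quad(j\notin F).$$
Then $\rho\in\mathcal Y\cap[0,r)^n$. Apply Lemma 2.3 to $\zeta$ with the label $C':=(C,(\zeta_j)_{j\notin F})$, and let $x$ be the resulting vector. By part (i) of that lemma, $x\ge\frac12\mathbb E\zeta$, and $x_j=\mathbb E\zeta_j$ for $j\notin F$. Decompose
$$x-\zeta=h+\sum_{i=1}^dt_iu^i,\qquad h\in V^\perp,$$
and define
$$Y':=Y+\langle h\rangle+\sum_{i=1}^d\langle t_i\rangle u^i=\rho+x+\varepsilon.$$
The vector $x+\varepsilon$ is integral, and $\mathbb E\varepsilon=0$. Moreover, $|\varepsilon_j|<1$ for $j\notin F$, and $|\varepsilon_j|\le1+nM\le r$ for $j\in F$.

For $j\notin F$, the integer $x_j+\varepsilon_j$ exceeds $-1$, so $Y'_j\ge0$. For $j\in F$,
$$Y'_j\ge\tfrac12(\bar y_j-1)-1-nM\ge\bar y_j/4.$$
Thus $Y'\in\mathcal Y$, and (i) holds.

Next, $\|W\zeta-C\|_1\le r\|U'\|_1+\|W\rho\|_1\le\frac32\kappa nr$. This inequality survives taking convex hulls for fixed $C'$ and then averaging. Hence $\|Wx-s\|_1\le\frac32\kappa nr$. The terms $W\rho$ and $W\varepsilon$ each have norm at most $\kappa nr$, which proves (ii). Property (iii) follows from Lemma 2.3(ii).

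The vector $h$ is determined by $C'$ and $\phi(x-\zeta)$. For $j\notin F$, the integer $\zeta_j/r$ has mean at most $8nM/r$. So (2.3) and Lemma 2.3(iii) give
$$H(h\mid C)\le2n\sqrt{8nM/r}+5\nu.$$
Because $u^i\in\mathcal L$, we have $WY'\equiv S+W\langle h\rangle$ modulo $B\mathbb Z^m$. Given $(C,h)$, these two summands are independent. Lemma 2.4 now yields
$$R(WY')\le R(S\mid C,h)\le R(S\mid C)+H(h\mid C)\le\delta.$$

*Case (b).* Put $\zeta:=r\lfloor Y/r\rfloor$ and $Y':=Y-\zeta+\langle\mathbb E\zeta\rangle\in\mathcal Y$. Then $\mathbb EY'=\bar y$ and $\|Y'-\bar y\|_\infty\le r+1$. With Lemma 3.3, this gives (i)–(iii). Since $W\zeta\in B\mathbb Z^m$, Lemma 2.4 gives $R(WY')\le R(S\mid C)=0$. ∎

**Proposition 3.5.** *If $(r,\delta)$ is admissible, then*
$$v_r(s)-3\gamma\sqrt\delta\le\hat v_r(s)\le v_\tau(s),\qquad s\in\mathbb R^m.$$

*Proof.* Only the first inequality needs proof. Let $S^*$ have the law of $s+rU$. By Lemma 2.4(iii), $R(S^*)\le\delta$. By Lemma 2.5, we can couple $S^*$ with $WY'$, and hence with $Y'$, so that $\eta:=\xi(S^*)-\xi(WY')$ satisfies
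$$\sum_{j\in J}\mathbb P\{\eta_j\ne0\}^2\le2\delta. \tag{3.3}$$

The vector $k:=B^{-1}(S^*-WY')-\eta$ is integral. By Lemma 3.4(ii), $\|S^*-WY'\|_1\le4\kappa nr$. Lemmas 3.3 and 3.4(i) therefore give
$$|k_j|\le4\kappa nr\|a^j\|_\infty+1\le5\kappa nr\|a^j\|_\infty\le\bar y_j/4\le Y'_j,\qquad j\in J.$$
Adding $k$ to the basic variables of $Y'$ thus produces a vector $Y''\in\mathcal Y$ with
$$WY''=S^*-B\eta,\qquad qY''=\bar qY'+\lambda S^*-q_J\eta.$$
By subadditivity,
$$v(S^*)\le\bar qY'+\lambda S^*+\sum_{j\in J}\big(v(\eta_jW_j)-q_j\eta_j\big). \tag{3.4}$$

For $j\in J$ we have $\bar y_j\ge1$, so some optimal solution uses at least one unit of column $j$. It follows that $q_j=v(W_j)$, since otherwise that unit could be replaced at lower cost. Hence $|q_j|\le\gamma_j$. As $|\eta_j|<1$, the $j$th summand in (3.4) is at most $2\gamma_j$, and it vanishes if $\eta_j=0$.

Take expectations in (3.4). By Lemma 3.4(iii), (3.3), and the Cauchy–Schwarz inequality,
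$$v_r(s)\le\bar q\bar y+\lambda s+2\gamma\sqrt{2\delta}\le\mathbb E[v_\tau(Z)]+3\gamma\sqrt\delta,$$
where the last step uses (3.1). Taking the infimum over $Z$ completes the proof. ∎

## 4. A total variation bound

It remains to compare $v$ with its local averages under the law of $\omega$. We measure dispersion as in [9].

**Definition 4.1.** Let $|\Delta|g$ be the total variation of $g:\mathbb R\to\mathbb R$. Let $\mathcal H^m$ be the set of densities whose one-dimensional conditional densities $f_i(\cdot\mid x_{-i})$ have bounded variation. For $f\in\mathcal H^m$, put
$$\theta_i:=\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot\mid\omega_{-i})\big],\qquad\Theta:=\sum_{i=1}^m\theta_i.$$

**Lemma 4.2.** *If $f\in\mathcal H^m$ and $0<t\le\tau$, then*
$$\big|\mathbb E[v_t(\omega-z)]-Q(z)\big|\le L\tau^2\Theta/20,\qquad z\in\mathbb R^m.$$

*Proof.* In one dimension, $\int|g(x+\alpha)-g(x)|\,dx\le|\alpha|\,|\Delta|g$. Applying this to the conditional densities gives
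$$\int|f(x+\alpha e_i)-f(x)|\,dx\le|\alpha|\theta_i. \tag{4.1}$$
This property is preserved by translation and by adding an independent random vector.

Let $X$ be integrable with a density satisfying (4.1), and put $\psi(x):=v(x+\alpha e_i)-v(x)$. By (2.1) and (4.1),
$$\big|\mathbb E[v(X+\alpha e_i)+v(X-\alpha e_i)-2v(X)]\big|=\big|\mathbb E[\psi(X)-\psi(X-\alpha e_i)]\big|\le L(|\alpha|+\alpha^2)\theta_i.$$
The variable $tU_i$ is symmetric. Adding an independent $tU_ie_i$ to $X$ therefore changes $\mathbb E[v(X)]$ by at most $L\theta_i(t/8+t^2/24)$.

Starting from $X=\omega-z$, do this for $i=1,\dots,m$ in turn. Since $\tau\ge15$, we have $t/8+t^2/24\le\tau^2/20$, and the claim follows. ∎

## 5. Error bounds for the convex approximation

We now combine sections 3 and 4, and then examine how far the resulting bound can be improved.

### 5.1. The upper bound

**Theorem 5.1.** *Consider the model (1.1) with an integer matrix $W$. Assume (A1)–(A3), and let $f\in\mathcal H^m$.*

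(i) *If $\Theta\le(\kappa n)^{-20}$ and $r=\lceil\Theta^{-3/10}\rceil$, then*
$$\|Q-\hat Q_r\|_\infty\le30\,\gamma\sqrt{\frac{\ln(2D)}{\ln(1/\Theta)}}+340\,L\,\Theta^{1/5}\le160\,L\kappa m\sqrt{\frac{\ln(2\kappa)}{\ln(1/\Theta)}}.$$

(ii) *If $r$ is a positive common multiple of the determinants of all nonsingular $m\times m$ submatrices of $W$, then, for any value of $\Theta$,*
$$\|Q-\hat Q_r\|_\infty\le320\,L\kappa^2n^4r^2\,\Theta.$$

*Proof.* Take expectations in Proposition 3.5 at $s=\omega-z$, and apply Lemma 4.2 with $t=r$ and with $t=\tau$. For every admissible pair, this gives
$$\|Q-\hat Q_r\|_\infty\le3\gamma\sqrt\delta+320L\kappa^2n^4r^2\Theta. \tag{5.1}$$
Case (b) of Definition 3.2 proves (ii).

For (i), use case (a) with $M:=\Theta^{-1/20}\ge\kappa n\ge2$. Then $2nM\le M^6\le r\le\frac{65}{64}M^6$, and
$$\frac{\kappa m}r+2n\sqrt{\frac{8nM}r}\le\frac6M\le\frac{5\ln2}{\ln M}.$$
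Hence $\delta\le5\ln(2D)/\ln M=100\ln(2D)/\ln(1/\Theta)$. The last term of (5.1) is at most $340LM^{-4}$. This proves the first inequality.

For the second, (2.2) gives $\gamma\sqrt{\ln(2D)}\le2L\kappa m\sqrt{\ln(2\kappa)}$. Also, $M^{-4}\sqrt{\ln M}$ decreases for $M\ge2$, so $340M^{-4}\le100\sqrt{\ln2/\ln(1/\Theta)}$. ∎

*Example 5.2.* Let $\mathcal M_m$ be the class of models with $m$ rows that satisfy (A1), (A2), $\kappa\le4$, $n\le4m$, and $L\le1$. Let the components of $\omega$ be independent, and either uniform on $[0,\sigma]$ or normal with standard deviation $\sigma$. Then $\Theta\le2m/\sigma$. For $\sigma\ge(16m)^{21}$, Theorem 5.1(i) applies and $\Theta\le\sigma^{-20/21}$. Thus
$$\|Q-\hat Q_r\|_\infty=O\big(m/\sqrt{\ln\sigma}\big),$$
with an absolute constant. Other fixed bounds on $\kappa$, $n/m$, and $L$ change only the constants.

### 5.2. Lower bounds

In the constructions below, a variable without a sign restriction stands for the difference of two nonnegative variables. All costs are nonnegative, so (A2) holds. Put $\varphi(y):=\operatorname{dist}(y,2\mathbb Z)$.

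**Lemma 5.3.** *Let $u_1,\dots,u_k$ be independent and uniform modulo $2$, and put $X(y):=\sum_b\varphi(y-u_b)$. There is a constant $c_0>0$ such that, for all large $k$ and every $y_0$,*
$$\mathbb P\big\{X(y)\ge X(y_0)+\sqrt k\ \text{ whenever }\varphi(y-y_0)\ge\tfrac16\big\}\ge c_0.$$

*Proof.* By translation invariance we may take $y_0=0$. Put $Z_l:=k^{-1/2}\sum_be^{-\mathrm i\pi lu_b}$. The Fourier series of $\varphi$ gives
$$X(y)-X(0)=\frac{4\sqrt k}{\pi^2}\sum_{l=1,3,5,\dots}l^{-2}\operatorname{Re}\big[(1-e^{\mathrm i\pi ly})Z_l\big].$$
Let $Z':=\sum_{l=3,5,\dots}l^{-2}|Z_l|$. If $|Z_1-60|<1$ and $Z'<1$, then the sum above is at least $60(1-\cos\pi y)-4$. This exceeds $4$ when $\varphi(y)\ge\frac16$, so the desired event occurs.

By the central limit theorem, any finitely many of the $Z_l$ converge jointly to independent standard complex normal variables. Since $\mathbb E|Z_l|\le1$, the tails of the series for $Z'$ are uniformly small in mean. Hence $(Z_1,Z')$ converges in law to an independent pair. Its first member is standard complex normal, and its second has mean at most $\pi^2/8-1<1$. The open event $\{|Z_1-60|<1,\ Z'<1\}$ has positive probability under this limit, and the portmanteau theorem completes the proof. ∎

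**Theorem 5.4.** *There are absolute constants $c_1>0$ and $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$ be an even integer, let $m\ge20\ln\sigma$, and let $\omega$ be uniform on $[0,\sigma]^m$. Then some model in $\mathcal M_m$ satisfies*
$$\|Q-g\|_\infty\ge c_1\,m/\sqrt{\ln\sigma}\qquad\text{for every convex }g:\mathbb R^m\to\mathbb R.$$

*Proof.* Let $k:=\lceil\log_2\sigma\rceil+3$. We build a block of at most $9k$ rows whose recourse function violates convexity by at least $c_0^2\sqrt k$.

Take two rooted trees, labeled $+$ and $-$. Each has $\lceil k2^{l-k}\rceil$ nodes at level $l=1,\dots,k$, and each node at a level $l<k$ has one or two children. Each tree has $k$ leaves and at most $3k$ nodes. Let $b^\uparrow$ denote the parent of $b$. The constraints of the block are
$$\begin{aligned}
t_a+t_a'-w_a&=s_a &&(a=1,2),\\
2x_b-x_{b^\uparrow}&=s_b&&(b\text{ a node}),\\
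x_b+2\ell_b+\varepsilon_b&=s'_b&&(b\text{ a leaf}).
\end{aligned}$$
At the root of tree $\pm$, read $x_{b^\uparrow}$ as $t_1\pm t_2$. The variables are $t_a,t'_a,w_a\in\mathbb R_+$, $x_b,\varepsilon_b\in\mathbb R$, and $\ell_b\in\mathbb Z$. The cost is $w_1+w_2+\sum_b|\varepsilon_b|$.

The block satisfies (A1). It has at most $8k+2\le9k$ rows, at most four times as many columns as rows, and $\kappa\le4$. To check that $L\le1$, set $t_1=t_2=0$ and put a right-hand side $\alpha$ in one row. In a row of the first or third type, this costs at most $|\alpha|$. In the row of a node at level $l$, it moves at most $2^{k-l}$ leaves by $|\alpha|2^{l-k-1}$ each, and so costs at most $|\alpha|/2$.

Put $p_a:=2^{-k}t_a$ and $T_a:=2^{-k}s_a$. At a leaf of tree $\pm$, the variable $x_b$ equals $p_1\pm p_2$ plus a linear function of the right-hand sides of the node rows. So the leaf costs $\varphi(p_1\pm p_2-u_b)$, where $u_b$ is $s'_b$ minus that function.

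Changing $t_a$ changes the total leaf cost at a rate of at most $2k2^{-k}\le1$. If $s_1,s_2\ge0$, we may therefore take $w_1=w_2=0$. The value of the block is then
$$\min\{X_+(p_1+p_2)+X_-(p_1-p_2):0\le p_a\le T_a\}, \tag{5.2}$$
where $X_\pm(y):=\sum_b\varphi(y-u_b)$, summed over the leaves of tree $\pm$. Since $\sigma$ is even, the $u_b$ are independent and uniform modulo $2$ when $s=\omega-z$.

Let $z$ be zero except in the first two rows, where it equals $-2^k(\beta_1,\beta_2)$. Then $T_a\in[\beta_a,\beta_a+\frac18]$, and $X_\pm$ do not depend on $\beta$. We compare $\beta=(1,2)$ and $\beta=(2,1)$ with their midpoint.

The objective in (5.2) has periods $(1,1)$, $(2,0)$, and $(0,2)$. So each of the boxes $[0,1]\times[0,2]$ and $[0,2]\times[0,1]$ contains a global minimizer. At both endpoints, the value is $\min X_++\min X_-$.

At the midpoint, every feasible $p$ lies in $[0,\frac{13}8]^2$. Using $\varphi(y)+\varphi(y-1)=1$, we find
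$$\varphi(p_1+p_2-\tfrac58)+\varphi(p_1-p_2-1)\ge2-|p_1+p_2-\tfrac{13}8|-|p_1-p_2|\ge\tfrac38.$$
Hence one of the two terms on the left exceeds $\frac16$. Apply Lemma 5.3 to $X_+$ with $y_0=\frac58$ and to $X_-$ with $y_0=1$. With probability at least $c_0^2$, the value (5.2) is at least $\min X_++\min X_-+\sqrt k$. It is never below $\min X_++\min X_-$.

For large $\sigma$ we have $m\ge9k$. Take $N:=\lfloor m/(9k)\rfloor\ge m/(18k)$ separate blocks. Fill each remaining row with its own free continuous variable of zero cost. Use the above choices of $z$ in all blocks at once. Then $Q$ at the midpoint exceeds the average of its endpoint values by at least $Nc_0^2\sqrt k$. For convex $g$ it follows that
$$\|Q-g\|_\infty\ge\tfrac12Nc_0^2\sqrt k\ge\frac{c_0^2\,m}{36\sqrt k}.\qquad∎$$

Example 5.2 and Theorem 5.4 determine the worst case over $\mathcal M_m$ for uniform noise. For large $m$ and even $\sigma$ with $(16m)^{21}\le\sigma\le e^{m/20}$, the largest distance from $Q$ to the convex functions has exact order $m/\sqrt{\ln\sigma}$. In particular, both bounds in Theorem 5.1(i) are attained up to absolute constants.

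We next turn to the shifted LP-relaxation. By [9, Theorem 2.9], $\mathbb R^m$ is covered by cones of dual feasible bases, and sufficiently far inside each cone $v-v_{LP}$ agrees with a periodic function. The approximation of [9, Definition 3.2] adds the mean of that function to the corresponding linear piece of $v_{LP}$ and takes the maximum over the cones.

**Proposition 5.5.** *For every large $m$ there is a model in $\mathcal M_m$ such that $\|Q-Q^{\rm sLP}\|_\infty\ge m/25$ whenever $\omega$ is uniform on $[0,\sigma]^m$ and $\sigma\le e^{m/20}$ is a positive even integer.*

*Proof.* Let $k:=m-1$. Minimize $w+\sum_l|\varepsilon_l|$ subject to
$$y_0+t-w=s_0,\qquad 2y_l-y_{l-1}+\varepsilon_l=s_l\quad(l=1,\dots,k),$$
where $y_0\in\mathbb Z_+$, $y_1,\dots,y_k\in\mathbb Z$, $t,w\in\mathbb R_+$, and $\varepsilon_l\in\mathbb R$. This model belongs to $\mathcal M_m$, and $v_{LP}(s)=\max\{0,-s_0\}$. Setting $y_0=0$ and choosing $y_1,\dots,y_k$ in turn so that $|\varepsilon_l|\le1$ shows that $v-v_{LP}\le k$.

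Every $h\in\mathbb Z^k$ has the form $h_l=2y_l-y_{l-1}$ with $0\le y_0<2^k$: take $y_0\equiv-\sum_l2^{l-1}h_l$ modulo $2^k$. So for $s_0\ge2^k$ we have $v(s)=\sum_{l\ge1}\operatorname{dist}(s_l,\mathbb Z)$, a periodic function with mean $k/4$. The shifted LP-relaxation is therefore $\max\{k/4,\Gamma-s_0\}$ for some $\Gamma\le k$. At $z=(-k,0,\dots,0)$ this gives $Q^{\rm sLP}(z)=k/4$.

For this $z$, a solution of cost at most $k/3$ has $y_0\le2k+\sigma$. For fixed $y_0$, the vectors $(2y_l-y_{l-1})_l$ form a coset of a lattice with a triangular basis whose diagonal entries equal $2$. Any translate of $[0,2)^k$ is a fundamental domain, so $(\omega_1,\dots,\omega_k)$ is uniform modulo this lattice. An $\ell_1$-ball of radius $k/3$ has volume $(2k/3)^k/k!\le(2e/3)^k$. Hence
$$\mathbb P\{v(\omega-z)\le k/3\}\le(2k+\sigma+1)(e/3)^k.$$
Since $\ln(3/e)>1/20$, this tends to zero uniformly in $\sigma\le e^{m/20}$. For large $m$ we get $Q(z)\ge3k/10$, and the error is at least $k/20\ge m/25$. ∎

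Finally, bounds on $\kappa$, $L$, and $n/m$ cannot make the error per row small unless $\sigma$ grows with $m$.

**Proposition 5.6.** *For infinitely many $m$ there is a model with $\kappa\le129$, $L\le128$, and $n=O(m)$ with the following property. If $\omega$ is uniform on $[0,\sigma]^m$ and $\sigma\le\sqrt m/2000$ is a positive even integer, then $\|Q-g\|_\infty\ge m/260$ for every convex $g$.*

*Proof.* By [7], for infinitely many even $N$ there is a $128$-regular bipartite graph with sides $A_1,A_2$ of size $N$ and second singular value at most $2\sqrt{127}$. By the expander mixing lemma, any half of $A_1$ and any half of $A_2$ are joined by at least $(32-\sqrt{127})N\ge16N$ edges.

For each vertex $b$ and each set $P$ of edges at $b$, introduce a variable $y_{b,P}\in\mathbb Z_+$. Order each side cyclically. For each edge $e$ and each vertex $b$, impose
$$2\ell_e+\sum_{(b,P):\,e\in P}y_{b,P}+w_e=s_e,\qquad \sum_Py_{b,P}+x_b-x_{b-1}+t_b-w_b=s_b,$$
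with $\ell_e\in\mathbb Z$, $x_b\in\mathbb R$, and $w_e,t_b,w_b\in\mathbb R_+$. The cost is $\sum_ew_e+128\sum_bw_b$. This model satisfies (A1), has $m=130N$ rows, and obeys the stated bounds.

Call $e$ *odd* if $\lfloor s_e\rfloor$ is odd, and put $T_a:=\sum_{b\in A_a}s_b$. One unit of a variable $y_{b,P}$ can correct the parities of all edges at $b$. Therefore $v(s)-\sum_e(s_e-\lfloor s_e\rfloor)$ equals
$$\min_{I_1\subset A_1,\ I_2\subset A_2}\Big(\#\{\text{odd edges not meeting }I_1\cup I_2\}+128\sum_{a=1}^2(|I_a|-T_a)^+\Big).$$
Take $z_e=0$ for all edges. The edges are then odd independently with probability $\frac12$. Let $h(T_1,T_2)$ be the expectation of the displayed minimum for fixed $T_1,T_2$. Clearly $h(N,0)=h(0,N)=0$.

At $T_1=T_2=N/2$ we may assume $|I_a|\le N/2$, because removing an excess vertex saves $128$ and uncovers at most $128$ edges. By Hoeffding's inequality and a union bound, every pair of halves is joined by at least $4N$ odd edges, except with probability at most $4^Ne^{-2N}\le\frac12$. Hence $h(N/2,N/2)\ge2N$.

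Choose two vectors $z$ for which $(T_1,T_2)$ has means $(N,0)$ and $(0,N)$. The $T_a$ are independent of the edge rows and have standard deviation $\sigma\sqrt{N/12}$. The function $h$ is $128$-Lipschitz in each argument. So $Q$ at the midpoint exceeds the average of its endpoint values by at least
$$2N-512\,\sigma\sqrt{N/12}\ge N.$$
It follows that $\|Q-g\|_\infty\ge N/2=m/260$. ∎

## 6. Discussion

The theorem of [9] describes a fixed model as its right-hand side becomes more dispersed. Theorem 5.1 gives a conclusion of the same form and also covers models that grow with the noise. When $\kappa$, $L$, and $n/m$ are bounded, polynomial dispersion already makes the error per row tend to zero, although the determinants may be exponential. For uniform noise between the polynomial and exponential scales, the worst-case error per row has exact order $1/\sqrt{\ln\sigma}$. The shifted LP-relaxation need not converge at all in that range.

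These results concern orders of magnitude, and the numerical constants are too large for practical certificates. We also give no efficient method for evaluating $\hat v_r$. In Theorem 5.1(i) this function depends on the distribution through the single number $\Theta$, whereas the approximating value function of [9] does not depend on the distribution.

The exact polynomial threshold remains open. For uniform noise, Example 5.2 shows that a width of order $m^{21}$ suffices, and Proposition 5.6 shows that a small multiple of $\sqrt m$ does not. We have not tried to optimize the exponent $21$.
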